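# How Expensive is Safe Bribery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bribery is safe if it elects the briber's favourite when all the bribed voters obey, and never makes the outcome worse for her when only some of them do. We ask how many extra voters this guarantee requires. The *price of safety* of a voting rule is the worst-case ratio between the numbers of voters needed for safe and for ordinary bribery. We measure it with m ≥ 3 candidates and lexicographic tie-breaking, as the margin of victory grows. We determine it exactly for every k-approval rule: it is always below 2, and equals 3/2 for plurality and veto. It is 3 − O(1/m) for maximin and √(m/2) + O(1) for Borda. For Copeland and simplified Bucklin it is infinite, since no safe bribery need exist. For every convex scoring rule we determine it up to an absolute constant factor, through an "h-index" of the score vector.

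## 1 Introduction

A briber who pays voters to change their votes can rarely force them to do so. Karia, Mallick and Dey [8] capture this risk with *safe bribery*: the briber's favourite must win if all the bribed voters obey, and nobody she likes less than the original winner may win if only some of them obey. They study the computational cost of this requirement. We study what it adds to the bribe itself.

For example, consider a plurality election in which w, b and c receive 310, 300 and 100 votes. Let both the briber's preference and the tie-breaking order be c ≻ w ≻ b. The cheapest bribery moves 137 voters to c, say 73 from w and 64 from b. However, if the briber asks 11 supporters of w to leave and only they obey, then b wins. A safe briber must therefore leave w with at least 300 votes, and she needs 200 voters.

We show that this example is close to the worst case for plurality, while other common rules behave very differently. Section 2 has the definitions, Section 3.1 the upper bounds, and Section 3.2 the lower bounds. Section 4 treats convex scoring rules.

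### 1.1 Contribution

We introduce the price of safety and study it for all eight rules of [8]. Table 1 summarises our results. We also show that under every scoring rule a safe bribery exists once the margin of victory exceeds a constant depending on the rule (Corollary 7).

| Voting rule | Price of safety | Reference |
|---|---|---|
| Plurality, veto | 3/2 | Theorems 8, 12 |
| k-approval, k-veto | 2 − 1/(ℓ+1), with ℓ = min{k, m−k, ⌊(m−1)/2⌋}; but 4/3 if (m,k) = (4,2) | Theorems 8, 12 |
| Borda | √(m/2) + O(1) | Theorems 9, 13 |
| Maximin | at most 3; at least 3 − 8/(m−5) if m ≥ 14 | Theorems 10, 14 |
| Copeland, simplified Bucklin | ∞ | Theorem 15 |
| Convex scoring rule α | Θ(h(α)) | Theorem 17 |

**Table 1.** The price of safety (unit prices, m ≥ 3, lexicographic tie-breaking, margin of victory tending to infinity).

Borda, maximin and Copeland have identical entries in the main complexity table of [8]. The price of safety separates all three. Our upper bounds hold for every preference of the briber, and our lower bounds use a briber who ranks the original winner second.

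### 1.2 Related Work

Faliszewski et al. [3] introduce bribery in elections, and Xia [13] studies the margin of victory. Chen et al. [2] consider bribed votes that may not be counted. Louis-Sidois and Musolff [11] compute the cost of securing a committee's vote when its members' preferences are uncertain. Our "plans" are fractional briberies. Such relaxations are used by Xia et al. [14] for manipulation and by Keller et al. [9] for bribery, and Koutecký et al. [10] study them systematically. Comparing a protected optimum with an unprotected one follows the price of robustness of Bertsimas and Sim [1].

Slinko and White [12] propose safety in the setting of manipulation. Hazon and Elkind [5] and Ianovski et al. [7] study the complexity of safe manipulation, and Wilson and Reyhani [4] its probability. The closest work to ours is [8], whose model we use. It gives polynomial-time algorithms for safe bribery under plurality and veto, and hardness results for its other rules. We know of no earlier work that bounds the cost of safe bribery against that of ordinary bribery.

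## 2 Preliminaries

There is a set C of m ≥ 3 candidates. A vote is a linear order over C, and a profile P is a list of n votes. Every rule r breaks ties by a fixed order over C.

A *scoring rule* is given by integers α₁ ≥ … ≥ α_m with α₁ > α_m. We work with the *penalties* d_j = α₁ − α_j. A vote v gives the candidate a in its j-th position the penalty d_v(a) = d_j, and the least total penalty wins. Under *k-approval* (1 ≤ k < m), d_j is 0 for j ≤ k and 1 otherwise. *Plurality* is 1-approval, *k-veto* is (m−k)-approval, and *veto* is 1-veto. Under *Borda*, d_j = j − 1.

Let N(a,b) be the number of voters who prefer a to b. *Maximin* maximises the score min_{b≠a} N(a,b). *Copeland* maximises the number of pairwise victories. We use it only with n odd, so pairwise ties do not arise. *Simplified Bucklin* minimises the least j such that a strict majority ranks the candidate in the top j positions. We write x⁺ = max{x,0}.

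### 2.1 Problem Definition

Let w = r(P), and let c ≠ w be the briber's favourite. A *bribery* is a profile Q on the same voters, and its cost is the number of changed votes. It is *successful* if r(Q) = c. A *mixture* is a profile in which every voter casts her vote from P or her vote from Q.

**Definition 1 (Safety [8]).** A bribery is *safe* if it is successful and every mixture is won by a candidate whom the briber likes at least as much as w.

This condition is strongest when the briber ranks w second. We assume so from now on, so every mixture must be won by c or w. Let opt(P,c) and safe(P,c) be the least costs of a successful and of a safe bribery, the latter being ∞ if there is none. The *margin of victory* is mov(P) = min_{a≠w} opt(P,a).

**Definition 2 (Price of safety).** For a rule r on m candidates,

$$\mathrm{PoS}(r)=\lim_{\lambda\to\infty}\ \sup\left\{\frac{\mathrm{safe}(P,c)}{\mathrm{opt}(P,c)}\ :\ \mathrm{mov}(P)\ge\lambda,\ c\ne r(P)\right\}.$$

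The supremum is non-increasing in λ, so the limit exists in [1,∞]. The margin may be an arbitrarily small fraction of n.

## 3 Results

We first explain why Definition 2 excludes near-ties and uses unit prices.

**Observation 3.** *Under plurality, a nearly tied election may have no safe bribery. Under any rule, if safe(P,c) > opt(P,c), then individual prices can make the ratio of the two costs arbitrarily large.*

For the first claim, give w, b, c respectively N+1, N, 0 votes and break ties for b. A successful bribery must take a voter from w, and if she alone obeys, b wins. For the second, charge 1 for each voter of an optimal bribery and a huge amount for all others.

We now set up our tools for scoring rules. Let v be the vote of a uniformly random voter, and put

$$D(a)=\mathbb E\,d_v(a),\qquad \Delta=D(c)-D(w),\qquad \kappa=\mathrm{opt}(P,c)/n .$$

Changing one vote changes the gap between two candidates by at most 2d_m. Hence Δ ≤ 2d_m κ.

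**Definition 4 (Plan).** A *plan* gives the random voter a random new vote v′, whose distribution may depend on the voter. Its *cost* is Pr[v′ ≠ v]. The *push* on a candidate a is e(a) = d_{v′}(a) − d_v(a). The plan is *guarded* if

- **(G1)** E(e(w) − e(b))⁺ ≤ D(b) − D(w) for every b ∉ {c,w}, and
- **(G2)** E(e(w) − e(c)) ≥ Δ.

To *lift* a vote is to exchange c with the first candidate, or with the second if w is first. Lifting keeps w in place and moves nobody but c upwards.

### 3.1 Upper Bound Results

We begin with two lemmas that hold for every scoring rule. Let σ = min_{a≠w} D(a) − D(w).

**Lemma 5.** *There is a plan of cost at most min{1,Δ} that satisfies each of (G1) and (G2) with σ/3 to spare.*

*Proof.* Let a attain σ. If a ≠ c, then E(d_v(c) − d_v(a))⁺ ≥ Δ − σ. We exchange c with a, with a suitable probability, in the votes where a has the smaller penalty, so that the expected penalty of c falls by exactly Δ − σ.

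In either case c now trails w by σ. In the same way we exchange c with w, so that the expected penalty of w rises by exactly 2σ/3.

Each exchange transfers at least one point, so the cost is at most Δ − σ/3. No candidate other than c has a negative push. Hence the left side of (G1) is at most 2σ/3. The left side of (G2) is Δ − σ + 4σ/3. ∎

**Lemma 6.** *If every instance (P,c) has a guarded plan of cost at most ρκ, then PoS ≤ ρ.*

*Proof.* Let a attain σ. As long as a is not strictly ahead of w, some vote gives a at least the penalty of w. Putting a first and w last in that vote gains at least one point. Hence mov(P) ≤ nσ + 1.

Put γ = 2d_m(m!)² and η = 3(γ+1)/(nσ). Then η → 0 as mov(P) → ∞. Follow the plan of Lemma 5 with probability η, and the given plan otherwise. The combined plan satisfies (G1) strictly, and (G2) with (γ+1)/n to spare.

For every pair of distinct orders (u,u′), ask ⌊n·Pr[(v,v′) = (u,u′)]⌋ voters with vote u to cast u′. These sets of voters can be chosen disjoint. By (G1), w is strictly ahead of every b ∉ {c,w} in every mixture. Rounding costs c at most γ points against w, so c is strictly ahead of w when everybody obeys. The bribery is therefore safe. Its cost is at most n(ρκ + ηΔ) ≤ (ρ + 2d_m η)·opt(P,c). ∎

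Since Δ ≤ 2d_m κ, the two lemmas give the following.

**Corollary 7.** *Every scoring rule has PoS ≤ 2d_m. In particular, a safe bribery exists whenever mov(P) exceeds a constant depending only on the rule.*

We turn to specific rules, starting with k-approval. Put ℓ = min{k, m−k, ⌊(m−1)/2⌋}.

**Theorem 8.** *For k-approval, PoS ≤ 2 − 1/(ℓ+1). If (m,k) = (4,2), then PoS ≤ 4/3.*

*Proof.* We keep a guarded part of an optimal bribery and then complete it.

Let s(a) be the number of approvals of a in P. Fix an optimal bribery, on a set S of K voters, with pushes e_i(a) ∈ {−1,0,1}. If k = 1, we may assume that all of S vote for c. Let T be the final number of approvals of c, and put y = s(w) − T. If y ≤ 0, then nΔ ≤ K and Lemma 5 suffices. Otherwise choose a set X ⊆ S of exactly y voters with e_i(w) = 1, and put θ = y/K.

*The guarded part.* Let b ∉ {c,w} and g_b = s(w) − s(b). Since b ends with at most T approvals, Σ_{i∈S} e_i(b) ≥ y − g_b. Therefore

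$$\sum_{i\in X}(1-e_i(b))\le g_b+K-y .$$

Give each i ∈ X her bribed vote with probability p_i, initially θ, and put p_i = 0 on S∖X. Condition (G1) for b reads Σ_{i∈X} p_i(1 − e_i(b)) ≤ g_b. Its left side exceeds its right side by at most

$$\theta(g_b+K-y)-g_b=(1-\theta)(s(b)-T).$$

The coefficients are non-negative integers. So we can repair a violation by decreasing the p_i by at most this amount in total. We do so for every b. Let A = {a ≠ c : s(a) > T} and W = Σ_{a∈A}(s(a) − T). Then ζ = y − Σp_i satisfies

$$\zeta\le\min\{\theta K,\ (1-\theta)W\}.$$

We claim that ζ ≤ Kℓ/(ℓ+1). We may assume θ > ℓ/(ℓ+1). In one vote, A loses at most min{k, m−k, m−|A|} approvals. Hence W ≤ ℓK, which proves the claim, unless m = 2k and |A| ≤ k = ℓ+1. In that case W ≤ (ℓ+1)y. So ζ ≤ (ℓ+1)θ(1−θ)K ≤ Kℓ/(ℓ+1), because θ > ℓ/(ℓ+1) ≥ 1/2.

*Completion.* In expectation, c now trails w by

$$\zeta-\sum_{i\in S}(1-p_i)e_i(c)\ \le\ \zeta+K-\sum_i p_i$$

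approvals. We close this gap by exchanging c, in votes that do not approve it, with an approved candidate other than w. This preserves (G1) and gains one point per changed vote. For k ≥ 2 it is possible until c is approved everywhere.

For k = 1 the exchanges may run out, with all votes going to c or w. We then move votes from w to c until each has n/2. Only c has negative pushes, and w loses s(w) − n/2 ≤ g_b in total, so (G1) still holds.

The cost is at most (K+ζ)/n ≤ (2 − 1/(ℓ+1))κ, and Lemma 6 applies.

*The case (4,2).* Call the other two candidates b and z. Write σ_a = D(a) − D(w), assume σ_b ≤ σ_z, and put x = (σ_b+σ_z)/2. The four expected penalties sum to 2, so

$$\kappa\ge D(c)-\tfrac12=\tfrac14(3\Delta-2x)\ge\tfrac34(\Delta-x).$$

The approval set {w,b} has probability at least (Δ+σ_z−σ_b)/2. The votes approving w but not c have probability at least Δ.

Change {w,b} to {c,z} with total probability (σ_z−σ_b)/2. Then exchange w with c in further votes approving w but not c, with total probability σ_b. These changes satisfy (G1). If the probability used reaches Δ/2, we stop, with a guarded plan of cost Δ/2 ≤ κ. Otherwise we complete as above, at total cost x + (Δ−2x) ≤ 4κ/3. ∎

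For Borda, we show that either lifting gains about √(2m) points per vote, or there is room to push all the strong candidates down together.

**Theorem 9.** *For Borda with m ≥ 201, PoS ≤ 1 + m/(√(2m−2) − 13). Hence PoS ≤ √(m/2) + O(1) for all m.*

*Proof.* Corollary 7 covers m ≤ 200. Put M = m − 1 and R = √(2M) ≥ 20. Let S be the set of voters of an optimal bribery, and define

$$L=\kappa+\mathbb E\big[d_v(c)\,\mathbf 1_{\text{voter}\notin S}\big],\qquad \Gamma=L-D(w).$$

After that bribery, the average penalty of c is at least L − κ, and that of w is at most D(w) + Mκ. Hence Γ ≤ mκ.

Lifting the votes of S brings the average penalty of c to at most L. If Γ ≤ 0, this is a guarded plan of cost at most κ. So assume Γ > 0. By Lemma 6, it suffices to find a guarded plan of cost at most κ + Γ/(R−13).

***Case 1: L > R − 12.*** Put t = Γ/(L−1). If t > 1, use Lemma 5. Otherwise lift the votes of S, and lift every other vote with probability t. The expected penalty of c becomes at most

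$$\kappa+(1-t)(L-\kappa)+t(1-\kappa)=D(w).$$

The plan is guarded and costs at most κ + t.

***Case 2: L ≤ R − 12.*** Let A = {a ≠ c : D(a) < L} and F = {a ≠ c : D(a) ≥ 2L}. These sets are disjoint, and w ∈ A. In the vote v, let y be the largest penalty of a member of A. Let f be the number of members of F ranked below all of A. We claim that E f ≥ 2R.

With j = |A|, the penalties of A in v sum to at least y + (j−1)(j−2)/2. Maximising over real j gives

$$\mathbb E\,y\le jL-\tfrac12(j-1)(j-2)\le\tfrac12(L+2)^2\le M-10R+50 .$$

Any i candidates have mean penalty at least (i−1)/2. So at most 4L + 1 ≤ 4R candidates have D(a) < 2L. By Markov's inequality, each of them has penalty above M/2 with probability at most 4R/M. Counting c as well, the expected number of candidates outside F with penalty above M/2 is at most 16R²/M + 1 = 33.

At least (M−y)/2 positions have penalty above (M+y)/2. These positions are below all of A and have penalty above M/2. Hence E f ≥ (10R−50)/2 − 33 ≥ 2R, as claimed.

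Put t = Γ/E f. Since Γ ≤ L ≤ R, we have t ≤ 1/2. *Select* the voter with probability t, independently of who she is. In a selected vote, move those f members of F to the front, keeping the order of the rest, and then lift. Also lift the unselected votes of S.

The push on w is f in a selected vote and 0 otherwise, so its expected penalty becomes L. Candidate c never moves down, and has penalty at most 1 on S. Its expected penalty thus becomes at most L, which proves (G2). For (G1), let b ∉ {c,w}.

- If b ∈ A, then e(b) ≥ e(w) always.
- If b ∉ A ∪ F, then e(b) ≥ 0. The left side of (G1) is at most Γ ≤ D(b) − D(w).
- If b ∈ F, then e(b) ≥ −d_v(b) in selected votes and e(b) ≥ 0 otherwise. The left side is at most Γ + tD(b) ≤ Γ + D(b) − L = D(b) − D(w).

The cost is at most κ + Γ/(2R). ∎

For maximin we construct the safe bribery directly.

**Theorem 10.** *For maximin, if mov(P) > 2(m−1), then safe(P,c) ≤ 3·opt(P,c) + m + 1. Hence PoS ≤ 3.*

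*Proof.* Let s denote the maximin scores in P, and put θ = min{s(w), ⌊n/2⌋}. We use the following fact.

(∗) If moving a candidate a ≠ w to the front of some votes raises its score to at least θ+1, then w ends with score at most min{s(w), n−θ−1} ≤ θ.

Every a ≠ w has s(a) ≤ θ − 2. Otherwise, changing at most two votes per opponent would raise its score to θ+1, and (∗) would contradict the bound on mov(P).

Let S be the set of voters of an optimal bribery, and K = |S|. After that bribery c has score at least s(w) − K. So if we just move c to the front in S, the resulting counts satisfy N₁(c,x) ≥ θ − K for all x ≠ c.

For each x with N₁(c,x) ≤ θ, we want θ + 1 − N₁(c,x) ≤ K + 1 voters outside S who prefer x to c. There are n − N₁(c,x) ≥ n/2 such voters. Giving every voter outside S the weight min{1, 2(K+1)/n} therefore meets all these demands fractionally, with total weight at most 2K + 2. There are at most m − 1 demands, so a minimum-weight vertex solution has at most m − 1 fractional weights. Round them up and add S. We obtain a set U of at most 3K + m + 1 voters such that moving c to the front in U gives c score at least θ + 1.

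Among the voters of U who prefer w to c, mark N(w,c) − θ + 1, or all of them if there are fewer. Ask the unmarked ones among them to move w to the first position and c to the second. Ask every other voter of U to move c to the front.

In any mixture, no b ∉ {c,w} gains in a pairwise comparison, and at least θ − 1 voters prefer w to c. So w has score at least θ − 1 and is strictly ahead of every such b.

Now let everybody obey. If no voter was asked to put w first, c wins by (∗). Otherwise exactly θ − 1 voters prefer w to c. Then c has n − θ + 1 ≥ θ + 1 supporters against w, and at least θ + 1 against everyone else, so c again wins. ∎

### 3.2 Lower Bound Results

Our lower bounds for scoring rules use candidates that are almost tied with w. In the next lemma and its applications, we describe a profile by a random vote with rational probabilities.

**Lemma 11.** *Consider a profile in which all members of a set A ∋ w have the least expected penalty, and Δ = D(c) − D(w) > 0. Call a change of a vote* harmless *if e(b) ≥ e(w) for all b ∈ A. Suppose that*

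1. *every harmless change of a vote of the profile has e(w) − e(c) ≤ G, where G > 0, and*
2. *after some plan of cost at most t, no candidate has a smaller expected penalty than c.*

*Then PoS ≥ Δ/(Gt).*

*Proof.* Replicate the profile to n votes, and let n → ∞. Add ⌈√n⌉ blocks of m − 1 votes, each block ranking w first and rotating the others cyclically. Now w leads each other member of A by the same g = Θ(√n) points, and everybody by at least g. So the margin of victory tends to infinity.

Follow the plan in (2), except that with probability n^{−1/4} we put c first and order the others uniformly at random. This gives c an expected lead of Ω(n^{3/4}), which survives rounding and the added blocks. Hence opt ≤ tn + o(n).

Consider a safe bribery and some b ∈ A∖{w}. Suppose that g + 1 bribed voters have e(b) < e(w), and let only those obey. Then b is strictly ahead of w, while c trails both by nΔ − O(√n). This contradicts safety. So all but O(√n) of the changes are harmless changes of replicated votes. Success then requires at least (nΔ − O(√n))/G changes. ∎

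Note that if a member of A has the maximum penalty d_m in a vote, then every harmless change of that vote has e(w) ≤ 0.

**Theorem 12.** *For k-approval, PoS ≥ 2 − 1/(ℓ+1) if (m,k) ≠ (4,2), and PoS ≥ 4/3 if (m,k) = (4,2).*

*Proof.* Let (m,k) ≠ (4,2). Take a set A ∋ w of ℓ + 1 candidates other than c. All random choices are uniform and independent.

Suppose k ≤ m − k. A vote approves ℓ random members of A and k − ℓ random members of C∖A. The candidates outside A are approved with probability 0 if m > 2k, and with probability 1/k < ℓ/(ℓ+1) if m = 2k ≥ 6. Some member of A is always unapproved, so G = 1. Our plan changes votes that do not approve c, so that they approve c and no member of A.

Suppose k > m − k = ℓ. A vote disapproves ℓ random members of C∖A. No vote can disapprove all of A, so again G = 1. Our plan changes votes that do not approve c, so that they disapprove ℓ random members of A.

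In both cases we change each eligible vote with the same probability, at total cost t. This lowers D(c) by t, lowers the other penalties outside A by at most t, and raises those in A by tℓ/(ℓ+1). So t = Δ/(2 − 1/(ℓ+1)) suffices. There are enough eligible votes, since t ≤ D(c). Lemma 11 gives the bound.

For (4,2), take A = C∖{c}, and let a vote approve two random members of A. Then Δ = 2/3 and G = 1. With probability t = 1/2, approve c and one random member of A instead. This ties all four candidates, so PoS ≥ 4/3. ∎

The next result matches Theorem 9 up to an additive constant.

**Theorem 13.** *For Borda, PoS ≥ √((m−1)/2) − 1/2.*

*Proof.* Let M = m − 1. The claim is trivial for M = 2, so let M ≥ 3. Put p = ⌈√(2M)⌉ − 1. Then p ≤ M − 1 and p(p+3) > 2M.

Take a set A ∋ w of p + 1 candidates. A vote places A, in uniformly random order, in the first p positions and the last position. It places c in position p + 1, and the other candidates anywhere else. Then D(c) = p, and every a ∈ A has

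$$D(a)=\frac{p(p-1)/2+M}{p+1}<p .$$

A member of A is always last, so G = p.

With probability t, put c first and A in the last p + 1 positions, in random order. There the members of A have mean penalty M − p/2. So c draws level with A at t = Δ/(Δ + M − p/2). The remaining candidates are behind c in every vote. Lemma 11 gives PoS ≥ (M − p/2)/p ≥ √(M/2) − 1/2. ∎

We next show that the constant 3 in Theorem 10 cannot be improved.

**Theorem 14.** *For maximin with m ≥ 14, PoS ≥ 3 − 8/(m−5).*

*Proof.* Let j ≥ 5 be the largest odd integer with 2j + 4 ≤ m. Besides c, take disjoint sets A ∋ w, X and F of sizes j, j and 3. Any other candidates are ranked last throughout. Put

$$s_0=\frac{j-1}{2j},\qquad \varepsilon=\frac1{8j},\qquad s=s_0+\varepsilon=\frac12-3\varepsilon .$$

A random vote consists of the following two blocks, in uniformly random order. All choices are independent.

- The set X, in a uniformly random rotation of a fixed cyclic order, with c inserted after the first (j+1)/2 members.
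- The set A in uniformly random order, with a uniformly random rotation of F inserted as a group. With probability sj/(j−1), F comes just before the last member of A. Otherwise it comes before all of A.

Take n *main* votes with these frequencies. Add g = ⌈√n⌉ votes of the form w ≻ F ≻ X ≻ c ≻ A∖{w}.

For a ∈ A∖{w}, f ∈ F and x ∈ X, we have N(w,f) = sn + g, N(a,f) = sn and N(c,x) = s₀n. All other counts N(a,·), N(w,·) and N(c,·) are at least n/2. The rotations keep the scores in F ∪ X at most n/3 + g. So w wins for large n, and the margin of victory tends to infinity.

*Ordinary bribery.* Take a proportional sample of tn main votes in which F comes just before the last member of A. In them, move c to the front and A to the end. Each N(c,x) rises by tn(j+1)/(2j), and each N(a,f) with a ∈ A falls by tn(j−1)/j, up to O(1). The rotations are unchanged. Hence

$$\mathrm{opt}\le \frac{2j\varepsilon n}{3j-1}+o(n).$$

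*Safe bribery.* We show that a safe bribery costs at least 2jεn/(j+1) − O(√n). We may assume that it changes at most 2εn votes.

Consider a main voter who prefers w to some f ∈ F and is asked to reverse this pair. Her original vote has some a ∈ A∖{w} below all of F. Suppose that g + 1 such voters share the pair (f,a), and let only those obey. Then a has score at least sn, while w and c have less. This contradicts safety, so there are only O(√n) such voters.

In the bribed profile, therefore, N(w,f) ≥ sn − O(√n) for all f ∈ F. The other counts of w are at least n/2 − 2εn > sn. So Σ_{x∈X} N(c,x) must rise by jεn − O(√n). A main voter contributes at most (j+1)/2 to this rise, which proves the bound.

Thus PoS ≥ (3j−1)/(j+1) = 3 − 4/(j+1), and j + 1 ≥ (m−5)/2. ∎

For the remaining two rules, even an unlimited budget may not suffice.

**Theorem 15.** *For Copeland and simplified Bucklin, with any m ≥ 3 and any lexicographic tie-breaking order, there are instances with arbitrarily large margin of victory and no safe bribery.*

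*Proof.* Let b be first in the tie-breaking order, and let 1 ≤ λ ≤ N. Take N + λ votes w ≻ b ≻ c ≻ ⋯ and N + 1 − λ votes b ≻ c ≻ ⋯ ≻ w. Both rules elect a candidate ranked first by a majority, so w wins and mov(P) ≥ λ.

Under Copeland, a successful bribery makes some x defeat w. So it asks at least λ voters of the first kind to put x above w. Let exactly λ of these obey, and nobody else. Then x defeats w, and b still defeats everybody other than w. So b has at least m − 2 victories and everybody else has at most m − 2. Hence b wins.

Under simplified Bucklin, a successful bribery asks at least λ voters to remove w from the first position. Let exactly λ of these obey, and nobody else. No candidate other than b is now first in a majority of the votes. Moreover, b is in the top two positions of at least N + 1 votes. Hence b wins. ∎

Taking λ = N, this happens even when all voters but one rank w first.

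## 4 Results for Convex Scoring Rules

A scoring rule is *convex* if α_j − α_{j+1} is non-increasing in j. Plurality and Borda are examples. In this section we rescale the penalties so that d_m = 1. This affects neither (G1) and (G2) nor the ratio in Lemma 11.

Write δ = d₂ > 0. By convexity, consecutive penalties differ by at most δ, and d_j ≥ (j−1)/(m−1). In particular, d_j + d_{m+1−j} ≥ 1.

**Definition 16.** The *h-index* h(α) is the largest h ∈ {1,…,m} with

$$d_h-d_2+d_2^{\,2}\le 1/h .$$

The name is by analogy with Hirsch's index [6]. The inequality holds for h = 1 and fails for h = m.

**Theorem 17.** *Every convex scoring rule satisfies h(α)/100 ≤ PoS ≤ 8000·h(α).*

*Proof.* Write h = h(α).

**Upper bound.** Put q = h + 1 and τ = 1/(2000q). Since Δ ≤ 2κ, it suffices by Lemma 6 to find a guarded plan of cost at most Δ/τ. By Lemma 5 we may assume 0 < Δ < τ.

Let x be the probability that w is first. Lifting every vote would reduce D(c) to xδ. If D(c) − xδ ≥ τ, we lift with probability Δ/τ and are done. So assume

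$$x\delta\le D(c)<x\delta+\tau .$$

***Case 1: δ² ≥ 9τ.*** Here τ ≤ δ/9. From 1 − x ≥ D(w) > xδ − τ we get 1 − x > δ/3. From (1−x)δ ≤ D(w) < xδ + τ we get x > 4/9.

Let z be the probability that neither c nor w is first. Then D(c) ≥ (x+z)δ, so zδ < τ. Every b ∉ {c,w} thus has D(b) ≥ (1−z)δ > δ − τ. Therefore

$$D(b)-D(w)>(1-x)\delta-2\tau\ge\tau>\Delta .$$

Exchange c with w in votes where w is first, with a probability that makes E e(w) = Δ/2. This is possible because xδ > Δ/2. The plan is guarded and costs at most Δ/(2δ) ≤ Δ/τ.

***Case 2: δ² < 9τ.*** Now δ < 1/20, and the maximality of h gives d_q − δ > 1/(2q). Let H = {a : D(a) < D(w) + 12Δ}. This set contains c and w, and its members have D(a) < δ + 13τ. Put Y = Σ_{a∈H}(d_v(a) − δ)⁺.

Only the first position has penalty below δ, and at least |H| − q members of H are in position q or later. Hence

$$\frac{|H|-q}{2q}\le\mathbb E\,Y\le13\tau|H|+\delta .$$

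It follows that |H| ≤ 2q, and then that E Y < 1/10. By Markov's inequality, with probability at least 1/2 all members of H have penalty at most 1/4.

In such a vote, exchange each b ∈ H∖{c,w}, in position j say, with the candidate in position m + 1 − j. That position has penalty at least 3/4. Also exchange w with a candidate whose penalty lies in [3/8, 1/2]. One exists because δ < 1/8. These exchanges are disjoint and leave c in place. They give 1/8 ≤ e(w) ≤ 1/2, and e(b) ≥ 1/2 for b ∈ H∖{c,w}.

Apply them with a probability that makes E e(w) = Δ, which is possible because Δ < 1/16. Then (G2) holds, and the cost is at most 8Δ. The left side of (G1) is 0 for b ∈ H. For b ∉ H it is at most (3/2)·8Δ ≤ D(b) − D(w).

**Lower bound.** Since PoS ≥ 1, we may assume h ≥ 100. We have d_h ≤ δ + 1/h and δ² ≤ 1/h. Let p be the first position with d_p ≥ δ + 4/h, so p > h. From position 2 onwards, consecutive penalties differ by at most d₃ − d₂ ≤ 1/h. Hence d_p ≤ δ + 5/h ≤ 0.15. This implies h ≤ p − 1 ≤ 0.15(m−1), so h + 2 ≤ m/5.

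Take a set B of h further candidates, and put A = B ∪ {w} and Z = C∖(A ∪ {c}). We use two types of votes. In each, B and Z fill their positions uniformly at random.

- Type I has w first, B in positions 2,…,h and m, and c in position p.
- Type II has c first, B in positions 2,…,h+1, and w last.

The mean penalties β₁ and β₂ of B in the two types lie in [δ, δ + 2/h]. Give type II the rational probability u that solves u = (1−u)β₁ + uβ₂. Then every member of A has expected penalty u ∈ [δ, δ + 2/h]. Moreover, Δ = (1−u)d_p − u satisfies

$$\frac5h\ \ge\ \Delta\ \ge\ \frac2h-\Big(\delta+\frac2h\Big)\Big(\delta+\frac4h\Big)\ \ge\ \frac{1-6\delta-8/h}{h}\ >\ 0 .$$

The penalties in a vote sum to at least m/2. So in any vote the mean penalty of Z is at least 1/2 − 1/5 > d_p.

A member of A is always last, so a harmless change has e(w) ≤ 0. In type I this keeps w first, and c gains at most d_p − δ. In type II, c cannot gain. Hence G = 5/h.

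With probability t = 2Δ, put c first, then Z, then A, ordering both sets at random. The positions of A have penalty at least 1/2, so c catches up with A and stays ahead of Z. Lemma 11 gives PoS ≥ h/10. ∎

**Corollary 18.** *Every convex scoring rule has PoS = O(√m), so Borda is the worst of them up to a constant factor. The harmonic rule (1, 1/2, …, 1/m) has PoS = O(1). The truncated Borda rule (k, k−1, …, 1, 0, …, 0) has PoS = Θ(√k).*

Indeed, if h ≥ 4 then δ ≤ 1/2. Convexity gives d_h − δ ≥ (1−δ)(h−2)/(m−2), so h(h−2) ≤ 2(m−2). The harmonic rule has δ > 1/2, and hence h ≤ 3. Truncated Borda has d_j = min{1, (j−1)/k}, and hence h = Θ(√k).

Without convexity there is no bound in terms of m alone.

**Observation 19.** *For every integer K ≥ 2, the four-candidate rule (K+2, K+1, K, 0) has PoS ≥ (K+7)/8.*

Use the unscaled penalties (0, 1, 2, K+2), the votes w ≻ b ≻ c ≻ z and b ≻ w ≻ c ≻ z, and A = {w,b}. Then Δ = 3/2. No harmless change puts w last, so G = 4. With probability t = 3/(K+7), vote c ≻ z followed by A in random order. Lemma 11 gives the bound.

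## 5 Conclusion

We have measured how many extra voters a briber needs in order to be protected against disobedience, in elections that are not nearly tied. The factor is at most 2 for k-approval and at most 3 for maximin. It grows like √(m/2) for Borda, and is governed by the h-index for all convex scoring rules. Under Copeland and simplified Bucklin with lexicographic tie-breaking, safety can be impossible. A formula for non-convex scoring rules, the exact value for maximin at each m, and the corresponding question for shift bribery remain open.
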